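\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\DeclareMathOperator{\med}{median}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{assumption}{\textbf{Assumption}}

\title{\LARGE \bf Order-Optimal Secure Platooning\\ Under Any Number of Attacked GPS Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how accurately $N$ vehicles can platoon when the GPS data of up to $b$ of them are manipulated. The vehicles are sampled double integrators with bounded noise and unconstrained inputs, and the leader is uncontrolled. Relative measurements and messages are attack-free, and a message travels at most $L$ vehicles per step. First, for $b<N/2$ and any $L\geq1$, we design an observer whose position and speed errors have the optimal orders $b+b^2/L^2$ and $\sqrt b+b/L$. Then, for every $b$, we characterize the pairs of asymptotic speed and spacing errors that a deterministic controller can guarantee. A one-parameter family of controllers attains them, and the converse covers nonlinear controllers with unlimited memory and message size. With nearest-neighbor communication, both optimal errors have order $b+(\epsilon_0/\epsilon)N$, where $\epsilon_0\leq\epsilon$ bound the disturbances of the leader and of the followers. For an undisturbed leader and $L\geq\sqrt b$, the optimal speed error has order $\sqrt b$, and attaining it costs a spacing error of order $\log\log b$.
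\end{abstract}

\section{Introduction}
A vehicle in a platoon locates itself by GPS, measures the gap to its predecessor by radar or camera, and exchanges messages with nearby vehicles. GPS is particularly exposed to attacks. When some receivers are spoofed, the affected vehicles must rely on distant ones, whose data arrive late and have accumulated the noise of many relative sensors. A designer therefore needs to know how much accuracy is lost with each attacked receiver, and how much can be recovered by a longer communication range.

He, Hashemi, and Johansson \cite{he2020} consider one attacked receiver. They combine a saturated observer, two detectors, and a bidirectional controller, and obtain finite asymptotic bounds $\gamma_1$ and $\gamma_2$ on the speed and spacing errors. Their result needs a condition linking the sampling time, the noise, and the initial estimation error, and it leaves the size of $\gamma_1,\gamma_2$ open. In \cite{he2021}, they allow $b$ attacked receivers and a leader that tracks a reference, provided that $b<N/2$, the communication range satisfies $L\geq b$, and further parameter conditions hold. Neither paper shows its bounds to be optimal. Recent designs against false data injection in platoons include \cite{bonab2026,eslami2026}. For general linear systems, the redundancy needed against sensor attacks is identified in \cite{fawzi2014}, worst-case error bounds are given in \cite{nakahira2018}, and median-based observers are developed in \cite{lee2020}.

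The growth of errors with the platoon size has been studied in the absence of attacks. The $H_\infty$ disturbance gain of the continuous-time symmetric bidirectional law has order $N^3$ \cite{hao2013}. Communication ranges are considered in \cite{middleton2010} for linear controllers and in \cite{wu2022} for a nonlinear high-gain law. Farnam and Sarlette \cite{farnam2018} show that homogeneous sampled controllers with a fixed range and only relative measurements suffer spacing errors of order at least $N$. In the related first-order problem of gradient clock synchronization, Fan and Lynch \cite{fan2006} prove that the offset between neighbors must grow with the network diameter, and the tight order is logarithmic \cite{lenzen2010}.

We study the model of \cite{he2020} with an arbitrary attack budget $b$, an arbitrary range $L$, and a separate noise bound for the leader. As in \cite{he2020}, inputs are unconstrained, and relative measurements and messages are trusted. The contributions are as follows.
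\begin{enumerate}
\item For $b<N/2$, we find the optimal orders of the position and speed estimation errors, and give an observer attaining both (Theorem~\ref{thm_est}). It works for every $L\geq1$, every sampling time, and every initial state. In particular, the requirement $L\geq b$ of \cite{he2021} is removed.
\item For every $b$, we determine the region of pairs $(\gamma_1,\gamma_2)$ achievable by deterministic schemes, up to factors that depend only on the sampling time and the noise bounds (Theorem~\ref{thm_ctrl}). The region shows a tradeoff between speed and spacing accuracy that persists for unlimited range.
\end{enumerate}
Several tools are borrowed. The reconstructed measurements are those of \cite{he2020,he2021}, and the median is a standard way to fuse them. Subtracting the effect of past inputs is the purified-output device of \cite{bental2006}. The lower bounds use a finite-propagation argument as in \cite{farnam2018}, and adapt the nested-interval argument of \cite{fan2006} to second-order dynamics. Our doubly exponential time scales resemble the grids of batched bandit algorithms \cite{perchet2016}.

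Section~\ref{sec_form} states the problem, and Section~\ref{sec_alg} constructs the algorithm. Section~\ref{sec_perf} presents the two theorems, Section~\ref{sec_ex} evaluates them in particular regimes, and Section~\ref{sec_con} concludes. Longer proofs are collected in the Appendix.

\subsection{Notations}
We write $\norm{x}$ for the 2-norm and $[x]_1$ for the first entry of a vector $x$. Logarithms have base two. For a signal $f_i(t)$, let $\partial f_i(t)=f_i(t)-f_i(t-1)$ and $\nabla f_i(t)=f_i(t)-f_{i-1}(t)$. Signals are zero at negative times. For a filter $P$, $\norm{P}_1$ is the sum of the absolute values of its coefficients. The constant $C_T$ depends only on the sampling time $T$. The positive constants $c,C,C_1,C_2,C_3$ depend only on $T$ and the noise bounds $\epsilon,\mu$ below. The values of $C_T,c,C$ may change from line to line. Two quantities have the same order if their ratio lies in $[c,C]$.

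\section{Problem Formulation}\label{sec_form}
\subsection{System model}
There are $N\geq3$ vehicles, numbered from the front. The state $x_i=[s_i,v_i]^T$ of vehicle $i$ consists of its position and speed, and obeys
\begin{equation}\label{eq_sys}
x_i(t+1)=Ax_i(t)+[0,Tu_i(t)]^T+n_i(t),
\end{equation}
where $A=\left(\begin{smallmatrix}1&T\\0&1\end{smallmatrix}\right)$ and $T>0$. The leader is uncontrolled, i.e., $u_1\equiv0$. The GPS and relative measurements of vehicle $i$ are
\begin{align*}
y_{i,i}(t)&=x_i(t)+a_i(t)+d_{i,i}(t),\\
y_{i-1,i}(t)&=x_i(t)-x_{i-1}(t)+d_{i-1,i}(t),\quad i\geq2.
\end{align*}
\begin{assumption}\label{ass_noise}
The initial states are arbitrary and unknown. At all times, $\norm{n_1}\leq\epsilon_0$, $\norm{n_i}\leq\epsilon$ for $i\geq2$, and every measurement noise has norm at most $\mu$. Here $\epsilon,\mu>0$ and $0\leq\epsilon_0\leq\epsilon$.
\end{assumption}

\subsection{Attack model}
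\begin{assumption}\label{ass_attack}
There is an unknown set $\mathcal A$ of at most $b$ vehicles such that $a_i\equiv0$ for $i\notin\mathcal A$. The signals $a_i$, $i\in\mathcal A$, are arbitrary. The bound $b\in\{1,\dots,N-1\}$ is known.
\end{assumption}

For $2b\geq N$, our controller does not use GPS. Hence the results for $b=N-1$ also cover an attack on all $N$ receivers.

\subsection{Communication of vehicles}
Let $L\geq1$ be an integer. In each step, every vehicle takes its measurements, sends a message to the vehicles at most $L$ places away, and then computes its estimate $\hat x_i=[\hat s_i,\hat v_i]^T$ and its input. Messages may be relayed in later steps. Thus data measured by vehicle $j$ at time $t'\leq t$ can be used by vehicle $i$ at time $t$ if and only if
\begin{equation}\label{eq_cone}
|i-j|\leq L(t-t'+1).
\end{equation}
A \emph{scheme} is any deterministic rule for forming messages, estimates, and inputs. It may be nonlinear, time-varying, and different for each vehicle, and it may depend on all model parameters. Memory and message size are unlimited.

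The setting of \cite{he2020} is $b=1$ and $\epsilon_0=\epsilon$, with a graph that contains the one for $L=1$ and is contained in the one for $L=2$.

\textbf{Problem:} Let $\Delta_i$ be the desired gap in front of vehicle $i$, and let $e_i=s_i-s_{i-1}+\Delta_i$. A scheme \emph{achieves} $(\gamma_1,\gamma_2)$ if, for $2\leq i\leq N$,
\begin{equation*}
\limsup_{t\to\infty}|v_i(t)-v_1(t)|\leq\gamma_1,\quad
\limsup_{t\to\infty}|e_i(t)|\leq\gamma_2
\end{equation*}
for all initial states, noises, and attacks allowed by Assumptions \ref{ass_noise}--\ref{ass_attack}. We seek all achievable pairs, and the smallest asymptotic estimation errors that can be guaranteed in the same sense.

\section{Co-design of observer and controller}\label{sec_alg}
The design has one integer parameter $\ell\in\{1,\dots,L\}$, which will balance the speed error against the spacing error.

\subsection{Observer design}
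Let $x_i^f(t)$ be the solution of \eqref{eq_sys} with the inputs actually applied, zero initial state, and no noise. Put $\xi_i=[x_i^f]_1$. Then $\xi_1\equiv0$, $\xi_i(0)=\xi_i(1)=0$, and
\begin{equation}\label{eq_xi}
\xi_i(t+2)=2\xi_i(t+1)-\xi_i(t)+T^2u_i(t).
\end{equation}
The \emph{free position} $w_i=s_i-\xi_i$ does not depend on the inputs. Vehicle $i$ removes the inputs from its measurements by forming
\begin{equation}\label{eq_pq}
p_i=[y_{i,i}]_1-\xi_i,\qquad q_i=[y_{i-1,i}]_1-\nabla\xi_i .
\end{equation}
Let $S_i=\sum_{j=2}^iq_j$ and $D_i=S_i-(w_i-w_1)$. Then
\begin{equation}\label{eq_D}
D_1=0,\qquad|\nabla D_i|\leq\mu .
\end{equation}

If $2b<N$, let $\mathcal W_i$ consist of the $2b+1$ vehicles nearest to $i$, including $i$, and let $\rho_i=\max_{j\in\mathcal W_i}|i-j|\leq2b$. Define
\begin{equation}\label{eq_F}
F_i=\begin{cases}\med\limits_{j\in\mathcal W_i}\,(p_j+S_i-S_j),&2b<N,\\ S_i,&2b\geq N.\end{cases}
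\end{equation}
\begin{proposition}\label{prop_med}
Under Assumptions \ref{ass_noise}--\ref{ass_attack} with $2b<N$, we have $|\xi_i+F_i-s_i|\leq(1+\rho_i)\mu$ at all times. No scheme, for any $L$, guarantees a smaller asymptotic position estimation error for vehicle $i$.
\end{proposition}
\begin{proof}
For attack-free $j\in\mathcal W_i$, \eqref{eq_D} gives $|p_j+S_i-S_j-w_i|\leq(1+\rho_i)\mu$. Such $j$ form a majority, so the median satisfies the same bound.

For the converse, let $\delta_j=\mu\max\{1+\rho_i-|i-j|,0\}$. Split $\{j:|i-j|<\rho_i\}$ into two sets $\mathcal A^\pm$ of size at most $b$. Consider the two executions with initial states $\pm[\delta_j,0]^T$, no process noise, and attacked sets $\mathcal A^\pm$. Measurement noise can cancel the offsets in all relative measurements, and in the GPS data outside $\mathcal A^+\cup\mathcal A^-$. Let each attacked receiver repeat its noise-free reading from the other execution. Then all measurements, inputs, and estimates coincide, while the two values of $s_i$ differ by $2(1+\rho_i)\mu$.
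\end{proof}

If $2b\geq N$, the same argument applies with all $\delta_j$ equal and arbitrarily large. Absolute positions then cannot be estimated, in agreement with \cite{fawzi2014}.

The median alone does not solve the problem. It is available only after a delay when $L<\rho_i$, and the bound above allows it to err by order $b$ in opposite directions at adjacent vehicles. We therefore use it only for slow motion, and recover faster motion from shorter stretches of relative measurements. For integers $r,h\geq1$, define spatial averages and predictors by
\begin{align*}
(M_rf)_i&=\frac1r\sum_{k=0}^{r-1}f_{\max\{i-k,1\}},\\
E_hf(t)&=\frac1h\sum_{k=h}^{2h-1}f(t-k),\qquad P_h=2E_h-E_h^2 .
\end{align*}
The predictor $P_h$ uses only samples that are at least $h$ steps old. With $Q=2+\ell^2/b$, choose the scales
\begin{equation}\label{eq_scales}
\begin{gathered}
\eta_j=\frac b\ell\,4^{-j}Q^{1-2^j},\quad m=\min\{j\geq0:\eta_j\leq1\},\\
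h_j=8\lceil\eta_j\rceil,\qquad r_j=\big\lceil2^{-j}\ell\lceil\eta_j\rceil\big\rceil .
\end{gathered}
\end{equation}
Let $z^0=S-M_bS+M_bF$ and $z^j=S-M_{r_j}S$ for $1\leq j\leq m$, and set
\begin{equation}\label{eq_X}
X_i=P_{h_0}z_i^0+\sum_{j=1}^m(P_{h_j}-P_{h_{j-1}})z_i^j .
\end{equation}
For $2b<N$, the state estimate is
\begin{equation}\label{eq_obs}
\hat s_i(t)=\xi_i(t)+X_i(t),\qquad\hat v_i(t)=\partial\hat s_i(t+1)/T .
\end{equation}

\subsection{Controller design}
Each follower also predicts the leader, over a horizon that increases gradually along the platoon. Let $J=Lh_0/4$ and $i_k=1+(2^k-1)J$ for $k\geq0$. For $i_k\leq i\leq i_{k+1}$, put $\lambda=(i-i_k)/(2^kJ)$ and
\begin{equation}\label{eq_Y}
Y_i=(1-\lambda)P_{2^kh_0}F_1+\lambda P_{2^{k+1}h_0}F_1 .
\end{equation}
The two definitions at a point $i_k$ agree. Vehicle $i\geq2$ applies
\begin{equation}\label{eq_u}
\begin{split}
\xi_i^*&=Y_i-X_i-\textstyle\sum_{j=2}^i\Delta_j,\\
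u_i(t)&=\big(\xi_i^*(t+2)-2\xi_i(t+1)+\xi_i(t)\big)/T^2 .
\end{split}
\end{equation}
By \eqref{eq_xi}, this makes $\xi_i(t)=\xi_i^*(t)$ for $t\geq2$. The design is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Multiscale secure platooning (vehicle $i$, time $t$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initial setting:} Choose $\ell$ and compute \eqref{eq_scales}.
\STATE \textbf{Measurement:} Form $p_i(t)$ and $q_i(t)$ by \eqref{eq_pq}.
\STATE \textbf{Communication:} Send $\xi_i(t+1)$, the newest known sample of $F_1$, and the newest known pair $(p_j,q_j)$ for each $j$ with $|i-j|\leq3b$.
\STATE \textbf{Observer:} Compute $X_i(t+2)$ by \eqref{eq_X}. If $2b<N$, output \eqref{eq_obs}.
\STATE \textbf{Control input:} If $i\geq2$, compute $Y_i(t+2)$ by \eqref{eq_Y} and apply \eqref{eq_u}.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_causal}
Every quantity in Algorithm~\ref{alg} is available when it is needed. Each message has $O(b)$ real entries.
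\end{lemma}
\begin{proof}
The value $\xi_{i-1}(t)$ in \eqref{eq_pq} was sent at time $t-1$. The $j$th term of $X_i(t+2)$ uses samples from times at most $t+2-h_j$. By \eqref{eq_cone}, these can come from any distance up to $L(h_j-1)\geq7\ell\lceil\eta_j\rceil$. The signal $F_k$ depends on vehicles within distance $2b$ of $k$. Hence $z_i^0$ needs distance at most $3b\leq7\ell\lceil\eta_0\rceil$. For $j\geq1$, $z_i^j$ needs distance $r_j\leq\ell\lceil\eta_j\rceil$, and $r_j\leq3b$ by Lemma~\ref{lem_scales}.

A sample of $F_1$ is formed at the leader after at most $\lceil2b/L\rceil\leq h_0/4$ exchanges. It reaches vehicle $i\leq i_{k+1}$ after at most $(2^{k+1}-1)h_0/4$ more. The total is $2^kh_0/2$, whereas \eqref{eq_Y} allows $2^kh_0-1$ exchanges. The message size is clear from step 3.
\end{proof}

\section{Algorithm Performance}\label{sec_perf}
We first consider estimation. Throughout, $\sigma=\epsilon+\mu$.
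\begin{theorem}\label{thm_est}
Let Assumptions \ref{ass_noise}--\ref{ass_attack} hold, with $2b<N$.
\begin{enumerate}
\item For $\ell=\min\{L,\lceil\sqrt b\,\rceil\}$ and arbitrary inputs, the observer \eqref{eq_obs} satisfies, for all $i$ and $t\geq4h_0$,
\begin{align*}
|\hat s_i(t)-s_i(t)|&\leq C_T\sigma\,(b+b^2/L^2),\\
|\hat v_i(t)-v_i(t)|&\leq C_T\sigma\,(\sqrt b+b/L).
\end{align*}
\item Any asymptotic bound on the position estimation error that a scheme guarantees for all vehicles is at least $c(b+b^2/L^2)$. Any such bound on the speed estimation error is at least $c(\sqrt b+b/L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app_up1} and \ref{app_low1}.
\end{proof}

Thus a range of order $\sqrt b$ is already as good as an unlimited one, up to constants. For $b=1$ and the graph of \cite{he2020}, the median is available without delay. Proposition~\ref{prop_med} then gives the exact optimal position errors, namely $2\mu$ for interior vehicles and $3\mu$ at the ends. By comparison, the bound in \cite[Theorem 1]{he2020} is, in the notation of that paper, at least $\beta/(\sqrt2k^*)\geq q/\sqrt2$, where $q$ bounds the initial error.

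For the main result, define the effective length
\begin{equation*}
N_e=b+\frac{\epsilon_0}{\epsilon}N
\end{equation*}
and the function
\begin{equation*}
\Lambda(\ell)=\log\Big(2+\frac{\log\ell}{\log(2+\ell^2/b)}\Big)\geq1 .
\end{equation*}
Let $\mathcal I$ be the set of integers $\ell$ with $\min\{L,\sqrt b\}\leq\ell\leq L$.

\begin{theorem}\label{thm_ctrl}
Let Assumptions \ref{ass_noise}--\ref{ass_attack} hold, and put
\begin{equation*}
\Gamma_1(\ell)=\ell+\frac{N_e}{L},\qquad\Gamma_2(\ell)=\Lambda(\ell)+\frac{N_e}{L^2}.
\end{equation*}
\begin{enumerate}
\item For every $\ell\in\mathcal I$, Algorithm~\ref{alg} ensures
\begin{equation*}
|v_i(t)-v_1(t)|\leq C_T\sigma\Gamma_1(\ell),\quad|e_i(t)|\leq C_T\sigma\Gamma_2(\ell)
\end{equation*}
for all $i\geq2$ and $t\geq8h_0+32N/L$.
\item If any scheme achieves $(\gamma_1,\gamma_2)$, then there is $\ell\in\mathcal I$ such that
\begin{equation*}
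\gamma_1\geq c\,\Gamma_1(\ell),\qquad\gamma_2\geq c\,\Gamma_2(\ell).
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices \ref{app_up2} and \ref{app_low2}.
\end{proof}

In other words, every scheme is matched in both errors at once, up to a constant factor, by Algorithm~\ref{alg} with a suitable $\ell$. The factor does not depend on $N$, $b$, $L$, or $\epsilon_0$.

No attack detector is needed. The upper bounds remain valid if the attacked set changes at every step, since the median has no memory. The lower bounds in both theorems use one fixed attacked set and may start from any initial state. They therefore hold even if this set and the initial state are known. Finally, after the transient, \eqref{eq_sys} and part 1) give $T|u_i|\leq2C_T\sigma\Gamma_1(\ell)+2\epsilon$.

\section{Examples}\label{sec_ex}
Table~\ref{tab} lists optimal orders obtained by substitution into Theorem~\ref{thm_ctrl}. The first row also holds for $L=2$, so it settles the setting of \cite{he2020}. There, both optimal errors have order $N$, however many receivers are attacked. The second row shows that, behind an undisturbed leader, the attack budget takes the place of the platoon length. The last two rows are the two ends of a tradeoff, which the next corollary makes precise.

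\begin{table}[t]
\centering
\caption{Orders of optimal pairs ($b\geq4$ in the last two rows; in the last row, $\delta>0$ is fixed and constants may depend on it)}\label{tab}
\begin{tabular}{cccc}
\hline
Leader&Range&$\gamma_1$&$\gamma_2$\\\hline
$\epsilon_0=\epsilon$&$L=1$&$N$&$N$\\
$\epsilon_0=0$&$L=1$&$b$&$b$\\
$\epsilon_0=0$&$L\geq\sqrt b$&$\sqrt b$&$\log\log b$\\
$\epsilon_0=0$&$L\geq b^{1/2+\delta}$&$b^{1/2+\delta}$&$1$\\\hline
\end{tabular}
\end{table}

\begin{corollary}
Under Assumptions \ref{ass_noise}--\ref{ass_attack}, fix $T,\epsilon,\mu$, let $\epsilon_0=0$, and consider a sequence of platoons with $b\to\infty$.
\begin{enumerate}
\item For any $L$, schemes with $\gamma_1=O(\sqrt b)$ have $\gamma_2=\Omega(\log\log b)$.
\item A bounded $\gamma_2$ is achievable if and only if $L\geq b^{1/2+\delta}$ for some $\delta>0$ and all large $b$. Schemes with bounded $\gamma_2$ have $\gamma_1=\Omega(b^{1/2+\delta'})$ for some $\delta'>0$.
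\end{enumerate}
\end{corollary}
\begin{proof}
Take $\ell$ from Theorem~\ref{thm_ctrl}-2). In case 1), both $\ell$ and $b/L$ are $O(\sqrt b)$. Since $\ell\geq\min\{L,\sqrt b\}$, we get $\ell=\Theta(\sqrt b)$ and $\Lambda(\ell)=\Theta(\log\log b)$.

If $\gamma_2$ is bounded, so are $b/L^2$ and $\Lambda(\ell)$. The first fact gives $\ell=\Omega(\sqrt b)$. The second then gives $\log(2+\ell^2/b)=\Omega(\log b)$, so $\ell\geq b^{1/2+\delta}$ for some $\delta>0$ and all large $b$. Both $L$ and $\gamma_1/c$ are at least $\ell$. For sufficiency, use Theorem~\ref{thm_ctrl}-1) with $\ell=\lceil b^{1/2+\delta}\rceil$.
\end{proof}

\section{Conclusion}\label{sec_con}
We found the optimal orders of the estimation and platooning errors under attacked GPS data, in terms of the platoon length, the attack budget, the communication range, and the disturbance of the leader. A median followed by multiscale prediction attains them. The constants in our upper bounds are large and have not been optimized. Input limits, collision avoidance during the transient, and attacks on relative sensors or messages are not covered.

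\appendix

\subsection{Proof of Theorem \ref{thm_est}-1)}\label{app_up1}
We treat all $b$ and $\ell$, for use in the next proof. Let $\bar w_i=w_i$ if $2b<N$, and $\bar w_i=w_i-w_1$ otherwise. By \eqref{eq_sys}, $\partial^2w_i(t+2)$ is the sum of $[n_i(t+1)-n_i(t)]_1$ and $T$ times the second entry of $n_i(t)$. Put $a=2(T+2)\epsilon$ and $a_0=a\epsilon_0/\epsilon$. Then
\begin{equation}\label{eq_basic}
|\partial^2\bar w_i|\leq a,\quad|\partial^2\bar w_1|\leq a_0,\quad|F_i-\bar w_i|\leq3b\mu,
\end{equation}
where the first two bounds hold for $t\geq2$. The third follows from Proposition~\ref{prop_med} if $2b<N$, and from $|D_i|\leq N\mu\leq2b\mu$ otherwise.

The averages satisfy
\begin{equation}\label{eq_M}
(M_rf)_1=f_1,\qquad\nabla(M_rf)_i=\frac{f_i-f_{\max\{i-r,1\}}}{r}.
\end{equation}
Since $S_i=\bar w_i-\bar w_1+D_i$, we have $z^0=\bar w+\zeta^0$ and $z^j=\bar w-M_{r_j}\bar w+\zeta^j$ for $j\geq1$, where
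\begin{equation*}
\zeta^0=D-M_bD+M_b(F-\bar w),\qquad\zeta^j=D-M_{r_j}D .
\end{equation*}
From \eqref{eq_D}, \eqref{eq_basic}, and \eqref{eq_M},
\begin{align*}
|\zeta^0|&\leq4b\mu,&|\nabla\zeta^0|&\leq8\mu,\\
|\zeta^j|&\leq(r_j-1)\mu,&|\nabla\zeta^j|&\leq2\mu .
\end{align*}
Let $B_j=P_{h_j}-P_{h_{j-1}}$ and $\theta=\bar w-X$. Spatial averages commute with temporal filters, so telescoping \eqref{eq_X} gives
\begin{equation*}
\theta=(1-P_{h_m})\bar w+\sum_{j=1}^m\big(M_{r_j}B_j\bar w-B_j\zeta^j\big)-P_{h_0}\zeta^0 .
\end{equation*}
Let $t\geq4h_0$. As $h_j\leq h_{j-1}$, Lemma~\ref{lem_pred} gives $\norm{B_j}_1\leq6$, $\norm{\partial B_j}_1\leq12/h_j$, $|B_j\bar w|\leq8h_{j-1}^2a$, and $|\partial B_j\bar w|\leq8h_{j-1}a$. Using \eqref{eq_M} for the spatial difference, we obtain
\begin{align*}
|\theta|&\leq4h_m^2a+\sum_{j=1}^m\big(8h_{j-1}^2a+6(r_j-1)\mu\big)+12b\mu,\\
|\partial\theta|&\leq4h_ma+\sum_{j=1}^m\Big(8h_{j-1}a+\frac{12(r_j-1)\mu}{h_j}\Big)+\frac{24b\mu}{h_0},\\
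|\nabla\theta|&\leq8h_m^2a+\sum_{j=1}^m\Big(\frac{16h_{j-1}^2a}{r_j}+12\mu\Big)+24\mu .
\end{align*}
Lemma~\ref{lem_scales} and $b/h_0\leq\ell/8$ now yield
\begin{equation}\label{eq_theta}
\begin{split}
|\theta|&\leq C_T\sigma(b+b^2/\ell^2),\\
|\partial\theta|&\leq C_T\sigma(\ell+b/\ell),\\
|\nabla\theta|&\leq C_T\sigma(\Lambda(\ell)+b/\ell^2).
\end{split}
\end{equation}

If $2b<N$, then $s_i-\hat s_i=\theta_i$ and $T(v_i-\hat v_i)(t)=\partial\theta_i(t+1)-[n_i(t)]_1$. The choice $\ell=\min\{L,\lceil\sqrt b\,\rceil\}$ gives $\ell\leq2\sqrt b$ and $b/\ell\leq\max\{\sqrt b,b/L\}$, which proves the claim.

\subsection{Proof of Theorem \ref{thm_ctrl}-1)}\label{app_up2}
By \eqref{eq_u}, for $t\geq2$,
\begin{equation}\label{eq_closed}
s_i-s_1+\sum_{j=2}^i\Delta_j=\theta_i+(Y_i-\bar w_1).
\end{equation}
This also holds for $i=1$. Indeed, \eqref{eq_M} gives $z_1^0=F_1$ and $z_1^j=0$ for $j\geq1$, so $X_1=P_{h_0}F_1=Y_1$ and both sides vanish.

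Fix $i\geq2$, and take $k$ with $i_k<i\leq i_{k+1}$. Then $(2^k-1)J<N$, so $2^kh_0\leq H:=h_0+4N/L$. Let $t\geq8H$ and $Z^\kappa=P_{2^\kappa h_0}F_1-\bar w_1$ for $\kappa\in\{k,k+1\}$. By \eqref{eq_basic} and Lemma~\ref{lem_pred},
\begin{align*}
|Z^\kappa|&\leq4(2^\kappa h_0)^2a_0+9b\mu,\\
|\partial Z^\kappa|&\leq4\cdot2^\kappa h_0a_0+18b\mu/h_0 .
\end{align*}
The signal $Y_i-\bar w_1$ is a convex combination of $Z^k$ and $Z^{k+1}$, and $\nabla Y_i=(Z^{k+1}-Z^k)/(2^kJ)$. Since $J=Lh_0/4\geq2b$,
\begin{equation}\label{eq_Ybound}
\begin{split}
|\partial(Y_i-\bar w_1)|&\leq8Ha_0+3\ell\mu,\\
|\nabla Y_i|&\leq80Ha_0/L+9\mu .
\end{split}
\end{equation}
Moreover, $Ha_0\leq a\big(8+8b/\ell+4\epsilon_0N/(\epsilon L)\big)$.

By \eqref{eq_closed} and \eqref{eq_sys}, $e_i=\nabla\theta_i+\nabla Y_i$ and
\begin{equation*}
T(v_i-v_1)(t)=\partial(\theta_i+Y_i-\bar w_1)(t+1)-[n_i(t)-n_1(t)]_1 .
\end{equation*}
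For $\ell\in\mathcal I$, we have $\ell\leq L$, $b/\ell\leq\ell+b/L$, and $b/\ell^2\leq1+b/L^2$. Both claims now follow from \eqref{eq_theta} and \eqref{eq_Ybound}.

\subsection{Proof of Theorem \ref{thm_est}-2)}\label{app_low1}
The constructions below are valid for every $b\leq N-1$, and are reused in Appendix~\ref{app_low2}. Fix a scheme. Let the attacker take $\mathcal A=\{2,\dots,b+1\}$ and set $y_{j,j}=x_j^f$ for $j\in\mathcal A$. A \emph{run} is then a choice of the initial state and of noises satisfying Assumption~\ref{ass_noise}. The \emph{reduced data} of vehicle $j$ are
\begin{equation*}
y_{j,j}-x_j^f\quad\text{and}\quad y_{j-1,j}-x_j^f+x_{j-1}^f .
\end{equation*}
They do not depend on the inputs, and the first is zero for $j\in\mathcal A$. We may assume that the bounds guaranteed by the scheme are positive, since a zero bound implies every positive one.

\begin{lemma}\label{lem_prefix}
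Suppose that finitely many error signals obey positive asymptotic bounds in every run. Then there are a time $t_0$, an initial state, and noise values before $t_0$, such that in every continuation each error is at most twice its bound at all $t\geq t_0$.
\end{lemma}
\begin{proof}
Otherwise, every finite initial segment has a continuation in which some error later exceeds twice its bound. Cut that continuation just after the violation, and repeat. The resulting run has infinitely many violations of one of the bounds, which is a contradiction.
\end{proof}

From now on, all runs are continuations of this segment. Let $\mathsf R_0$ be the one with zero noise from $t_0$ on, and let $t^*=t_0+N+1$. An error with asymptotic bound $\gamma$ differs by at most $4\gamma$ between two runs at any time $t\geq t_0$. Noise after $t^*$ plays no role and is set to zero.

\begin{lemma}\label{lem_prop}
Let $\tau\geq1$. Suppose that the reduced data of two runs agree at all vehicles before time $t^*-\tau$, and agree up to time $t^*$ at the vehicles within distance $4L\tau$ of $i$. Then vehicle $i$ has the same inputs and estimates in both runs up to time $t^*$.
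\end{lemma}
\begin{proof}
Let $\mathcal C(i,t)$ be the set of pairs $(j,t')$ with $t'\leq t$ and $|i-j|\leq2L(t-t'+1)$. We show by induction on $t$ that $u_i(t)$ and $\hat x_i(t)$ are functions of the reduced data on $\mathcal C(i,t)$. They are functions of the measurements at pairs $(j,t')$ satisfying \eqref{eq_cone}. Such a measurement is determined by the reduced data at $(j,t')$ and by the inputs $u_{j'}(t'')$ with $j'\in\{j-1,j\}$ and $t''<t'$. For these,
\begin{equation*}
|i-j'|\leq L(t-t'+1)+1\leq2L(t-t''),
\end{equation*}
so $\mathcal C(j',t'')\subseteq\mathcal C(i,t)$, and the induction closes. Finally, if $(j,t')\in\mathcal C(i,t)$ and $t^*-\tau\leq t'\leq t\leq t^*$, then $|i-j|\leq2L(\tau+1)\leq4L\tau$.
\end{proof}

For an integer $1\leq\tau\leq N$, define
\begin{align*}
\psi_\tau(t)&=\big(\max\{t-t^*+\tau,0\}/\tau\big)^2,\\
\phi_\tau(t)&=[\psi_\tau(t),\ \partial\psi_\tau(t+1)/T]^T .
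\end{align*}
Then $\phi_\tau(t)=0$ for $t<t^*-\tau$, and $\norm{\phi_\tau(t)}\leq\chi:=1+3/T$ for $t\leq t^*$. The first entry of $\phi_\tau(t^*)$ is $1$, and the second is at least $2/(T\tau)$.

To \emph{shift} vehicle $j$ by $\alpha\phi_\tau$ means to add $\alpha(\phi_\tau(t+1)-A\phi_\tau(t))$ to $n_j(t)$ for $t<t^*$. This adds $\alpha\phi_\tau$ to $x_j-x_j^f$ up to time $t^*$. The added noise is zero before $t_0$, and its norm is at most
\begin{equation}\label{eq_cost}
2|\alpha|/(T\tau^2).
\end{equation}
Put $\nu=\min\{1,T\epsilon/2,\mu/(2\chi)\}$ and $i^*=1+\lceil b/2\rceil$.

\emph{Run $\mathsf R_{\rm a}$ (motion hidden by noise).} Let $\tau=\lceil\sqrt b\,\rceil$ and
\begin{equation*}
\alpha_j=\nu\max\{0,\min\{j-1,b+2-j\}\},
\end{equation*}
which vanishes outside $\mathcal A$. Starting from $\mathsf R_0$, shift each vehicle $j$ by $\alpha_j\phi_\tau$, and set $d_{j-1,j}=-(\nabla\alpha_j)\phi_\tau$ on $[t_0,t^*]$. This is admissible, because $\alpha_j\leq\nu\tau^2$ and $|\nabla\alpha_j|\leq\nu$. The reduced data are those of $\mathsf R_0$, so no input or estimate changes up to $t^*$. Yet $s_{i^*}(t^*)$ increases by at least $\nu b/2$, and $v_{i^*}(t^*)$ by at least $\nu\sqrt b/(2T)$.

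\emph{Run $\mathsf R_{\rm b}$ (motion hidden by delay).} Suppose $b\geq16L$, and let $\tau=\lfloor b/(16L)\rfloor\geq b/(32L)$. Starting from $\mathsf R_0$, shift all vehicles in $\mathcal A$ by $(T\epsilon\tau^2/2)\phi_\tau$. The reduced data change only at vehicle $2$ and, if it exists, at vehicle $b+2$. Their distance from $i^*$ is at least $b/2-1>4L\tau$. By Lemma~\ref{lem_prop}, the inputs and estimates of $i^*$ do not change up to $t^*$. Yet $s_{i^*}(t^*)$ increases by $T\epsilon\tau^2/2$, and $v_{i^*}(t^*)$ by at least $\epsilon\tau$.

Apply Lemma~\ref{lem_prefix} to the position or the speed estimation errors. Run $\mathsf R_{\rm a}$ gives the lower bounds $cb$ and $c\sqrt b$. Run $\mathsf R_{\rm b}$ gives $cb^2/L^2$ and $cb/L$. If $b<16L$, the latter bounds follow from the former. This proves Theorem~\ref{thm_est}-2).

\subsection{Proof of Theorem \ref{thm_ctrl}-2)}\label{app_low2}
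Apply Lemma~\ref{lem_prefix} to the errors $v_i-v_1$ and $e_i$, and keep the notation of Appendix~\ref{app_low1}.

\emph{Step 1: the polynomial terms.} Changing $n_2(t^*-1)$ in $\mathsf R_0$ to $[\epsilon,0]^T$ changes $e_2(t^*)$ by $\epsilon$. Hence $\gamma_2\geq\epsilon/4$.

The leader moves in the same way in $\mathsf R_0$, $\mathsf R_{\rm a}$, and $\mathsf R_{\rm b}$. Run $\mathsf R_{\rm a}$ therefore gives $\gamma_1\geq c\sqrt b$, and run $\mathsf R_{\rm b}$ gives $\gamma_1\geq cb/L$. In $\mathsf R_{\rm b}$, the sum $e_2+\dots+e_{i^*}$ has at most $b$ terms and changes by $T\epsilon\tau^2/2$. Hence $\gamma_2\geq cb/L^2$.

If $N\geq16L$, let $\tau=\lfloor N/(16L)\rfloor$, and shift only the leader by $(T\epsilon_0\tau^2/2)\phi_\tau$. The reduced data change only at vehicles $1$ and $2$, and $N-2>4L\tau$. By Lemma~\ref{lem_prop}, $x_N(t^*)$ does not change. Thus $4\gamma_1\geq\epsilon_0\tau$ and $4N\gamma_2\geq T\epsilon_0\tau^2/2$.

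If $b<16L$ or $N<16L$, the corresponding terms are bounded by constants and are covered by $\gamma_1,\gamma_2\geq c$. Altogether,
\begin{equation}\label{eq_poly}
\gamma_1\geq c(\sqrt b+N_e/L),\qquad\gamma_2\geq c(1+N_e/L^2).
\end{equation}
Choose $\ell=\min\{L,\lceil\gamma_1+\sqrt b\,\rceil\}\in\mathcal I$. By \eqref{eq_poly}, $\ell\leq C\gamma_1$, and so $\gamma_1\geq c\Gamma_1(\ell)$. It remains to prove $\gamma_2\geq c\Lambda(\ell)$.

\emph{Step 2: vehicles cannot react quickly to noise.} Let $1\leq\tau\leq N$. Consider two runs with the same process noise, whose measurement noises agree before $t^*-\tau$. We claim that their positions $s_i,s_i'$ satisfy
\begin{equation}\label{eq_react}
|s_i(t^*)-s_i'(t^*)|\leq C_1\tau\ell\max\{1,\gamma_2\}
\end{equation}
for all $i$, where $C_1=\max\{4T,36\}$.

The states agree at time $t^*-\tau$, and the leader moves in the same way in both runs. Hence $|v_i-v_i'|\leq4\gamma_1$, and the left side of \eqref{eq_react} is at most $4T\gamma_1\tau$. This proves the claim if $\ell\geq\gamma_1$.

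Otherwise, $\ell=L$. Form a third run that takes the measurement noise of the second run at the vehicles within distance $4L\tau$ of $i$, and that of the first run elsewhere. Let $k=\max\{1,i-8L\tau-1\}$. At time $t^*$, Lemma~\ref{lem_prop} shows that vehicle $i$ is at $s_i'(t^*)$ in the third run. Vehicle $k$ is at $s_k(t^*)$, either by the same lemma or because it is the leader. There are at most $9L\tau$ gaps between them, and each differs from the first run by at most $4\gamma_2$. This proves \eqref{eq_react}.

\emph{Step 3: choice of scales.} Let $g\geq1$ be an integer. Choose powers of two $\kappa$ and $R$ with
\begin{equation*}
4C_1\ell g/\nu\leq\kappa<8C_1\ell g/\nu,\qquad g\kappa^2\leq R<2g\kappa^2 .
\end{equation*}
Then $\ell\leq R\leq C_2g^3\ell^2$, where $C_2=128C_1^2/\nu^2$. Let $\beta$ be the least power of two with $\beta\geq\max\{2,R/b\}$. Then $\beta\leq2C_2g^3Q$. As $\log Q\geq1$, there is a constant $C_3$, independent of $g$, with $\log\beta\leq C_32^g\log Q$. We will show that
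\begin{equation}\label{eq_imply}
C_34^g\log Q\leq\log\ell\quad\Longrightarrow\quad\gamma_2\geq g\nu/8 .
\end{equation}
The hypothesis gives $\beta^{2^g}\leq\ell\leq R$. Therefore the numbers
\begin{equation*}
W_k=R/\beta^{2^k},\qquad0\leq k\leq g,
\end{equation*}
are positive integers, $W_0\leq b$, and $W_k/W_{k+1}$ is an integer not smaller than $2$. For $k<g$, we have $W_k^2=RW_{k+1}\geq\kappa^2$. So $\tau_k=W_k/\kappa$ is a power of two in $[1,N]$, and
\begin{equation}\label{eq_budget}
W_{k+1}/\tau_k^2=\kappa^2/R\leq1/g .
\end{equation}

\emph{Step 4: accumulation of spacing error.} Suppose that the hypothesis of \eqref{eq_imply} holds but $\gamma_2<g\nu/8$. Then $\max\{1,\gamma_2\}\leq g$. For $0\leq k\leq g$, we construct a run $\mathsf R_k$ and a set $I_k\subseteq\mathcal A$ of $W_k$ consecutive vehicles such that:
\begin{itemize}
\item[(a)] $d_{j-1,j}(t)=0$ for $j\in I_k$ and $t\geq t_0$;
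\item[(b)] from $t_0$ on, $n_1=0$ and $\norm{n_j}\leq k\epsilon/g$ for $j\geq2$;
\item[(c)] the mean of $e_j(t^*)$ over $I_k$ is at least $-2\gamma_2+k\nu/2$.
\end{itemize}
For $k=0$, use $\mathsf R_0$ and any $W_0$ consecutive vehicles of $\mathcal A$.

Given $\mathsf R_k$ with $k<g$, form $\mathsf R_k'$ by setting $d_{j-1,j}=\nu\phi_{\tau_k}$ on $[t_0,t^*]$ for $j\in I_k$. The sum of $e_j$ over $I_k$ is a difference of two positions plus a constant. By (a) and \eqref{eq_react}, the mean in (c) decreases by at most
\begin{equation*}
2C_1\tau_k\ell g/W_k=2C_1\ell g/\kappa\leq\nu/2 .
\end{equation*}
Divide $I_k$ into consecutive blocks of length $W_{k+1}$. Let $I_{k+1}$ be a block with the largest mean of $e_j(t^*)$ in $\mathsf R_k'$, and let $I'$ be any other block.

We now turn the false readings on $I_{k+1}$ into true ones. Define $\alpha_j$ by $\alpha_1=0$, $\nabla\alpha_j=\nu$ on $I_{k+1}$, $\nabla\alpha_j=-\nu$ on $I'$, and $\nabla\alpha_j=0$ elsewhere. Then $\alpha_j=0$ outside $I_k$, and $|\alpha_j|\leq\nu W_{k+1}$. Obtain $\mathsf R_{k+1}$ from $\mathsf R_k'$ by shifting each vehicle $j$ by $\alpha_j\phi_{\tau_k}$ and subtracting $(\nabla\alpha_j)\phi_{\tau_k}$ from $d_{j-1,j}$ up to time $t^*$.

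The relative noise is now zero on $I_{k+1}$, which is (a). On the rest of $I_k$, its norm is at most $2\nu\chi\leq\mu$, and outside $I_k$ it is unchanged. By \eqref{eq_cost} and \eqref{eq_budget}, the added process noise is at most $2\nu/(Tg)\leq\epsilon/g$, which gives (b). So $\mathsf R_{k+1}$ is admissible.

Only attacked vehicles were shifted, so $\mathsf R_{k+1}$ and $\mathsf R_k'$ have the same reduced data, and hence the same inputs, up to $t^*$. It follows that $e_j(t^*)$ increases by exactly $\nu$ on $I_{k+1}$. The net gain over $\mathsf R_k$ is at least $\nu/2$, which proves (c).

For $k=g$, property (c) and Lemma~\ref{lem_prefix} give $2\gamma_2\geq-2\gamma_2+g\nu/2$. This contradicts $\gamma_2<g\nu/8$ and proves \eqref{eq_imply}.

Finally, let $\omega=\log\ell/\log Q$. If $\omega\geq4C_3$, apply \eqref{eq_imply} with $g=\lfloor\frac12\log(\omega/C_3)\rfloor\geq1$. Otherwise, use $\gamma_2\geq\epsilon/4$. In both cases, $\gamma_2\geq c\log(2+\omega)=c\Lambda(\ell)$. Together with \eqref{eq_poly}, this gives $\gamma_2\geq c\Gamma_2(\ell)$.

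\subsection{Useful lemmas}
\begin{lemma}\label{lem_pred}
We have $\norm{P_h}_1\leq3$ and $\norm{\partial P_h}_1\leq6/h$. If $|\partial^2f(t)|\leq a$ for $t\geq2$, then for $t\geq4h$,
\begin{equation*}
|(1-P_h)f(t)|\leq4h^2a,\qquad|\partial(1-P_h)f(t)|\leq4ha .
\end{equation*}
\end{lemma}
\begin{proof}
The first two bounds follow from $P_h=(2-E_h)E_h$, $\norm{E_h}_1=1$, and $\norm{\partial E_h}_1=2/h$. Writing $f(t)-f(t-k)$ as a sum of $k$ differences shows that $1-E_h=G\partial$, where $G$ has lags at most $2h-2$ and $\norm{G}_1=(3h-1)/2\leq2h$. Since $1-P_h=(1-E_h)^2$, we get $1-P_h=G^2\partial^2$ and $\partial(1-P_h)=(1-E_h)G\partial^2$. The remaining bounds follow.
\end{proof}

\begin{lemma}\label{lem_scales}
The scales \eqref{eq_scales} satisfy $h_m=8$ and $m\leq\Lambda(\ell)+1+2b/\ell^2$. With all sums over $1\leq j\leq m$,
\begin{gather*}
\sum h_{j-1}\leq32b/\ell,\qquad\sum h_{j-1}^2\leq2^9b^2/\ell^2,\\
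\sum(r_j-1)\leq2b,\qquad\sum(r_j-1)/h_j\leq\ell,\\
\sum h_{j-1}^2/r_j\leq2^{12}(1+2b/\ell^2).
\end{gather*}
\end{lemma}
\begin{proof}
We have $h_m=8$ because $0<\eta_m\leq1$. The other claims are trivial for $m=0$, so let $1\leq j\leq m$. Then $\eta_{j-1}>1$, and so $h_{j-1}\leq16\eta_{j-1}\leq16\cdot4^{1-j}b/\ell$. This gives the first two sums. The next two follow from $r_j-1\leq2^{-j}\ell\lceil\eta_j\rceil$ and $\lceil\eta_j\rceil\leq\lceil\eta_0\rceil\leq2b/\ell$.

For the last sum, use $r_j\geq2^{-j}\ell\eta_j$ and $\eta_{j-1}^2/\eta_j=4^{2-j}Qb/\ell$ to obtain
\begin{equation*}
h_{j-1}^2/r_j\leq2^{12-j}Qb/\ell^2=2^{12-j}(1+2b/\ell^2).
\end{equation*}
Finally, $\eta_{m-1}>1$ implies $Q^{2^{m-1}-1}<b/\ell$. Since $\log(b/\ell)\leq\log\ell+b/\ell^2$ and $\log Q\geq1$,
\begin{equation*}
2^{m-1}\leq1+\frac{\log\ell}{\log Q}+\frac b{\ell^2}\leq2^{\Lambda(\ell)}\Big(1+\frac b{\ell^2}\Big).
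\end{equation*}
Taking logarithms gives the bound on $m$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{he2020} X. He, E. Hashemi, and K. H. Johansson, ``Secure platooning of autonomous vehicles under attacked GPS data,'' arXiv:2003.12975, 2020.
\bibitem{he2021} X. He, E. Hashemi, and K. H. Johansson, ``Distributed control under compromised measurements: Resilient estimation, attack detection, and vehicle platooning,'' \emph{Automatica}, vol. 134, 109953, 2021.
\bibitem{bonab2026} P. Ansari Bonab, E. A. Gedefaw, and M. Khajenejad, ``Resilient interval observer-based control for cooperative adaptive cruise control under FDI attack,'' arXiv:2601.12625, 2026.
\bibitem{eslami2026} A. Eslami and J. Yu, ``Resilient control of switched vehicle platoons under false data injection attacks,'' arXiv:2607.28794, 2026.
\bibitem{fawzi2014} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.
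\bibitem{nakahira2018} Y. Nakahira and Y. Mo, ``Attack-resilient $\mathcal H_2$, $\mathcal H_\infty$, and $\ell_1$ state estimator,'' arXiv:1803.07053, 2018.
\bibitem{lee2020} J. G. Lee, J. Kim, and H. Shim, ``Fully distributed resilient state estimation based on distributed median solver,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 9, 2020.
\bibitem{hao2013} H. Hao and P. Barooah, ``Stability and robustness of large platoons of vehicles with double-integrator models and nearest neighbor interaction,'' \emph{Int. J. Robust Nonlinear Control}, vol. 23, no. 18, 2013.
\bibitem{middleton2010} R. H. Middleton and J. H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Trans. Autom. Control}, vol. 55, no. 7, 2010.
\bibitem{wu2022} C. Wu, M. Zhang, and D. V. Dimarogonas, ``On disturbance propagation in vehicular platoons with different communication ranges,'' arXiv:2212.07927, 2022.
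\bibitem{farnam2018} A. Farnam and A. Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.
\bibitem{fan2006} R. Fan and N. Lynch, ``Gradient clock synchronization,'' \emph{Distributed Computing}, vol. 18, no. 4, 2006.
\bibitem{lenzen2010} C. Lenzen, T. Locher, and R. Wattenhofer, ``Tight bounds for clock synchronization,'' \emph{J. ACM}, vol. 57, no. 2, 2010.
\bibitem{bental2006} A. Ben-Tal, S. Boyd, and A. Nemirovski, ``Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems,'' \emph{Math. Program.}, vol. 107, 2006.
\bibitem{perchet2016} V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, ``Batched bandit problems,'' \emph{Ann. Statist.}, vol. 44, no. 2, 2016.
\end{thebibliography}

\end{document}
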